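# A Dimension-Free Error Bound for the Feedback Particle Filter with an Approximate Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback particle filter reproduces the nonlinear filter when its gain solves a Poisson equation. Numerical methods only approximate this gain, usually in mean square. This paper shows that mean-square accuracy is enough. The model has Lipschitz drift and sensor and nondegenerate additive noise, and the gain in use is bounded with bounded derivative. No ergodicity, filter stability or Poincaré inequality is assumed.

(i) The mean-square bounded-Lipschitz distance from the mean-field filter to the posterior is bounded by the time integral of the squared weak residual of Poisson's equation. The factor involves only the Lipschitz constant of the model and the bound on the gain, and not the dimension or the horizon.

(ii) For sampled gains with Lipschitz closed-loop coefficients, a similar bound holds with the residual evaluated under the true posterior.

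(iii) For bounded models, an interacting filter that refits its gain from a finite family achieves the bound in (i) for the best gains in that family. The number of particles is polynomial in the dimension, the horizon, the coefficient bounds, the inverse accuracy and the logarithm of the size of the family.

## I. Introduction

Consider the filtering problem
$$
dX_t=a(X_t)\,dt+dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t, \tag{1}
$$
with state in $\mathbb R^d$, observation in $\mathbb R^m$, and $Z_0=0$. The standard Wiener processes $B,W$ and the initial state $X_0$ are independent. Write $p_t^*$ for the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$, and $\mu(f)=\int f\,d\mu$.

The feedback particle filter (FPF) of Yang, Laugesen, Mehta and Meyn [1], [2] moves a particle according to
$$
d\bar X_t=a(\bar X_t)\,dt+d\bar B_t+\mathsf K(\bar X_t,t)\Big(dZ_t-\frac{h(\bar X_t)+c_t}{2}\,dt\Big)+\Omega(\bar X_t,t)\,dt. \tag{2}
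$$
Here $(\bar X_0,\bar B)$ is a copy of $(X_0,B)$, independent of $(X,W)$. The gain $\mathsf K$ is a $d\times m$ matrix with columns $\mathsf K_j$, and $\Omega=\frac12\sum_j(\mathsf K_j\cdot\nabla)\mathsf K_j$ is the Wong–Zakai term. Let $p_t$ be the law of $\bar X_t$ given $\mathcal Z_t$. The consistency theorem of [1] gives $p_t=p_t^*$ when $c_t=p_t(h)$ and $\mathsf K_j=\nabla\phi_j$, where
$$
-\nabla\cdot(p_t\nabla\phi_j)=(h_j-p_t(h_j))\,p_t. \tag{3}
$$

Equation (3) can rarely be solved exactly. The Galerkin method of [1], its constant-gain special case, and differential TD-learning [3] all aim at the best approximation of the gain in $L^2(p_t)$. The consistency theorem does not say whether such a gain yields an accurate filter.

The usual arguments do not settle this. An error $\varepsilon$ in the gain moves the particles by $\varepsilon\sqrt\Delta$ in a time step $\Delta$, so the sum of the local errors diverges as $\Delta\to0$. Moreover, both the signal and Bayes' rule can amplify an earlier error exponentially.

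Three results are proved.

• **Error bound.** If $(a,h)$ is $\ell$-Lipschitz, and the gain and its derivative are bounded by $\kappa$ in the sense of (5) below, then
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le 10^4\,\ell\,(1+\kappa^2)\,\mathsf E\int_0^T\Big(p_t(|\mathsf K-\nabla\phi|^2)+|c_t-p_t(h)|^2\Big)dt. \tag{4}
$$
The signal may be unstable or chaotic. A residual form of (4) holds even when (3) has no solution. Neither the accumulation over time nor the factor $\kappa^2$ can be removed.

• **Error bound under the true posterior.** For sampled gains with Lipschitz closed-loop coefficients, it also suffices to approximate the gain of $p_t^*$ in $L^2(p_t^*)$.

• **Finitely many particles.** For bounded models, the gain can be fitted from a finite family using the same particles that it steers. The statistical cost is polynomial, and no resampling is needed.

**Earlier work.** Error estimates for the gain at a fixed time appear in [4], [5], [6], where the particles are taken to be independent samples from a given density; see also the survey [7]. The propagation of chaos results in [8], [9] compare an approximate filter with its own mean-field limit.

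The closest comparisons with the posterior are in discrete time. Al-Jarrah, Hosseini and Taghvaei [10] bound the error of a transport filter by the $L^2$ error of its maps. They assume uniform geometric stability of the exact filter, and their finite-particle bound uses a resampling step. Stability is also assumed in [11]. Carrillo, Hoffmann, Stuart and Vaes [12] treat the mean-field ensemble Kalman filter without stability, by a Gronwall argument whose constant grows geometrically with the number of steps. The bound (4) needs no stability and has no such factor. In exchange, it is an average over the observations and is not uniform in time. Its role is similar to that of the theorem that an $L^2$-accurate score suffices for diffusion sampling [13].

Section II defines the residual, and Section III states the error bounds. Section IV treats the particle algorithm, and Section V gives two examples of sharpness. The theorems are proved in the Appendix.

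## II. Feedback Particle Filter with an Approximate Gain

The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $A:A'=\operatorname{tr}(A^TA')$. For $\psi:\mathbb R^d\to\mathbb R^m$, the matrix $\nabla\psi$ has columns $\nabla\psi_j$. The bounded-Lipschitz distance is
$$
d_{BL}(\mu,\nu)=\sup\{\mu(f)-\nu(f):|f|\le1,\ \operatorname{Lip}f\le1\}.
$$

### A. Assumptions and admissibility

**Assumption A1.** $\mathsf E|X_0|^4<\infty$, and $x\mapsto(a(x),h(x))$ is $\ell$-Lipschitz, with $\ell\ge1$. In Theorem 1, the functions $a,h$ may also switch at finitely many deterministic times.

**Definition 1 (Admissible gain).** A $\mathcal Z_t$-progressive pair $(\mathsf K,c)$ is *admissible* if the following hold.

(i) $\mathsf K(\cdot,t)$ is $C^1$, and for some progressive process $\kappa_t$,
$$
|\mathsf K(x,t)^Tv|^2+|\nabla(\mathsf K^Tv)(x,t)|^2\le\kappa_t^2|v|^2\qquad\text{for all }x,v\in\mathbb R^d. \tag{5}
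$$

(ii) Equation (2) has a solution adapted to $(\bar X_0,\bar B,Z)$.

(iii) Almost surely, $\int_0^T\big(\kappa_t^2+|c_t|^2+p_t(|x|^2)\big)^2dt<\infty$.

These conditions hold, for example, if $c$, $\mathsf K$ and two spatial derivatives of $\mathsf K$ are uniformly bounded. The gain need not be a gradient, and it may be produced by any algorithm. For a gain that is constant in $x$, one can take $\kappa_t=\|\mathsf K\|$.

### B. Weak residual

For a probability measure $\mu$ with finite second moment, define
$$
\varepsilon(\mu;\mathsf K,c)=\sup\Big\{\mu\big(\mathsf K:\nabla\psi-(h-c)\cdot\psi\big):\ \psi\in C_b^1(\mathbb R^d;\mathbb R^m),\ \mu(|\psi|^2+|\nabla\psi|^2)\le1\Big\}. \tag{6}
$$
This is the residual of the weak formulation in [1], measured in the dual of $H^1(\mathbb R^d;\mu)$. It is always finite, since $\varepsilon^2\le\mu(|\mathsf K|^2+|h-c|^2)$.

The *exact gain* $\mathsf K^*[\mu]$ is the element of the $L^2(\mu)$-closure of $\{\nabla\psi:\psi\in C_b^1\}$ that satisfies
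$$
\mu(\mathsf K^*[\mu]:\nabla\psi)=\mu\big((h-\mu(h))\cdot\psi\big)\qquad\text{for all }\psi\in C^1_b. \tag{7}
$$
It is unique when it exists, and it is the gain $\nabla\phi$ of (3) under the assumptions of [1]. When it exists, the Cauchy–Schwarz inequality gives
$$
\varepsilon(\mu;\mathsf K,c)^2\le\mu\big(|\mathsf K-\mathsf K^*[\mu]|^2\big)+|c-\mu(h)|^2. \tag{8}
$$

### C. Two generators

For a smooth function $w(t,x,z)$, the space-time generator of the model (1) is
$$
\mathcal Aw=w_t+a\cdot w_x+h\cdot w_z+\tfrac12\Delta_xw+\tfrac12\Delta_zw.
$$
Now drive (2) by the observations that the filter itself predicts, $dZ=c\,dt+dW$. The drift of the particle becomes
$$
a_{\mathsf K}=a-\tfrac12\mathsf K(h-c)+\Omega,
$$
and the generator of $(\bar X,Z)$ is
$$
\mathcal Bw=w_t+a_{\mathsf K}\cdot w_x+c\cdot w_z+\tfrac12(I+\mathsf K\mathsf K^T):w_{xx}+\mathsf K:w_{xz}+\tfrac12\Delta_zw.
$$
The two generators differ by exactly the integrand in (6).

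**Proposition 1.** With $\psi=w_z+\frac12\mathsf K^Tw_x$,
$$
\mathcal Bw-\mathcal Aw=\mathsf K:\nabla\psi-(h-c)\cdot\psi. \tag{9}
$$

*Proof.* Differentiation in $x$ gives
$$
\nabla\psi=w_{xz}+\tfrac12w_{xx}\mathsf K+\tfrac12\nabla(\mathsf K^Tv)\big|_{v=w_x}. \tag{10}
$$
Now use $\frac12\mathsf K:\nabla(\mathsf K^Tv)=\Omega\cdot v$ and compare terms. ∎

The identity relies on both the averaged innovation and the Wong–Zakai term in (2).

## III. Error Bounds

### A. Main result

**Theorem 1.** Suppose A1 holds and $(\mathsf K,c)$ is admissible. Put $\varepsilon_t=\varepsilon(p_t;\mathsf K(\cdot,t),c_t)$. Then, for all $d$, $m$ and $T$,
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le10^4\,\ell\;\mathsf E\int_0^T(1+\kappa_t^2)\,\varepsilon_t^2\,dt.
$$
Both expectations are under the true model (1).

The bound (4) follows from (8). Its right-hand side involves only the law of the particles, and it contains the norm that the Galerkin method minimizes. The numerical constant has not been optimized.

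The proof constructs a supersolution of $\mathcal Aw\le0$ with some slack. The slack is quadratic in precisely the first and second derivatives that occur in $\psi$ and $\nabla\psi$. By (9), it absorbs the gain error at a cost proportional to $\varepsilon_t^2$, so no Gronwall argument is needed.

### B. Constant gain approximation

Let $h(x)=Hx$, and let $p_t$ have mean $\bar x_t$ and covariance $\Sigma_t$. The constant gain of [1] is $\mathsf K=\Sigma_tH^T$, with $c_t=H\bar x_t$. This is the mean-field ensemble Kalman–Bucy filter. Define the Stein discrepancy
$$
\mathcal S_t=\sup\big\{p_t\big(\Sigma_t:\nabla u-(x-\bar x_t)\cdot u\big):\ u\in C_b^1(\mathbb R^d;\mathbb R^d),\ p_t(|u|^2+|\nabla u|^2)\le1\big\},
$$
which vanishes when $p_t$ is Gaussian.

**Corollary 1.** Under A1, if this gain is admissible, then
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le10^4\,\ell\,\|H\|^2\;\mathsf E\int_0^T\big(1+\|\Sigma_tH^T\|^2\big)\mathcal S_t^2\,dt.
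$$

*Proof.* Substituting $u=H^T\psi$ in (6) gives $\varepsilon_t\le\|H\|\mathcal S_t$. ∎

Thus, for any Lipschitz drift, the filter is accurate as long as its own law stays close to Gaussian in this integrated sense. The hypothesis in [12] concerns the unknown true filter instead.

### C. Residual under the true posterior

Call $(\mathsf K,c)$ *sampled* if there is a grid $0=t_0<\dots<t_n=T$ with the following property. On $[t_{i-1},t_i)$, the quantities $\mathsf K$, $\nabla\mathsf K$ and $c$ are time-independent continuous functions of $x$ and $Z_{t_1},\dots,Z_{t_{i-1}}$, with $c$ independent of $x$.

**Theorem 2.** Suppose A1 holds and $(\mathsf K,c)$ is sampled. Suppose there are constants $\kappa$ and $L\ge1$ such that, for all values of the samples, (5) holds with $\kappa_t=\kappa$ and
$$
|a_{\mathsf K}(x)-a_{\mathsf K}(y)|\le L|x-y|,\qquad|\mathsf K(x)-\mathsf K(y)|^2\le L|x-y|^2.
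$$
Then, whatever the grid,
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le640\,L\,(1+\kappa^2)^2\;\mathsf E\int_0^T\varepsilon(p_t^*;\mathsf K(\cdot,t),c_t)^2\,dt.
$$

Here the right-hand side does not involve the law of the particles. When $\mathsf K^*[p_t^*]$ exists, (8) bounds the expected integrand by
$$
\mathsf E\big|\mathsf K(X_t,t)-\mathsf K^*[p_t^*](X_t)\big|^2+\mathsf E|c_t-p_t^*(h)|^2.
$$
These are mean-square errors along trajectories of (1), which is the natural criterion for a gain trained offline.

## IV. Finite-Particle Algorithm

### A. Fitting the gain

The Galerkin equations of [1], with test functions equal to the trial potentials, are the optimality conditions on a linear space for
$$
J(\phi;\mu)=\mu\Big(\tfrac12|\nabla\phi|^2-(h-\mu(h))\cdot\phi\Big).
$$
We minimize $J$ over a finite family. It may consist of Galerkin expansions or neural networks with coefficients stored in finite precision.

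**Assumption A2.** For some $M\ge\max(\ell,\sqrt d)$, we have $|a|,|h|\le M$. The family $\mathcal F\subset C_b^3(\mathbb R^d;\mathbb R^m)$ is finite, and $|\phi|,|\nabla\phi|,|\nabla^2\phi|\le M$ for every $\phi\in\mathcal F$.

Let $\kappa$ be such that (5) holds for every $\nabla\phi$ with $\phi\in\mathcal F$; the choice $\kappa^2=2M^2$ always works. Let $\mathcal C$ be a $1/N$-net of the ball of radius $M$ in $\mathbb R^m$, contained in that ball and with at most $(3MN)^m$ points. Set
$$
S=\log|\mathcal F|+m\log(3MN),\qquad n=\big\lceil M^2\sqrt{TN/S}\,\big\rceil,\qquad t_k=kT/n.
$$

Start $N$ independent particles from the prior, with independent process noises, and let $p_t^{(N)}$ be their empirical measure. At each time $t_k$, with ties broken by a fixed rule:

1. Choose $\phi_k\in\mathcal F$ to minimize $J(\,\cdot\,;p^{(N)}_{t_k})$.
2. Choose $c_k\in\mathcal C$ nearest to $p^{(N)}_{t_k}(h)$.
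3. Until $t_{k+1}$, move every particle by (2) with $\mathsf K=\nabla\phi_k$ and $c=c_k$.

### B. Error estimate

Let $\bar X$ be one further particle, driven by the same gains but not used in the fit. Let $p_t$ be its law given $Z$ and the initial states and noises of the $N$ particles. The approximation error of the family is
$$
\delta_t^2=\min_{\phi\in\mathcal F}\,p_t\big(|\nabla\phi-\mathsf K^*[p_t]|^2\big),
$$
with $\delta_t=\infty$ if the exact gain does not exist.

**Theorem 3.** Suppose A1–A2 hold, $T\ge1$ and $N\ge TS$. There is a universal constant $C$ such that, whenever $|f|\le1$ and $\operatorname{Lip}f\le1$,
$$
\mathsf E\big|p_T^{(N)}(f)-p_T^*(f)\big|^2\le C\ell(1+\kappa^2)\Big[\mathsf E\int_0^T\delta_t^2\,dt+M^3T\Big(\frac{TS}{N}\Big)^{1/4}\Big].
$$

The second term falls below any tolerance with polynomially many particles. The first is a question of approximation theory for Poisson's equation at $p_t$. We do not claim that every high-dimensional model has a small family with small $\delta_t$, or that the exponent $1/4$ is optimal.

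**Remark 1.** All three theorems use the nondegeneracy of the process noise, so they do not cover the tracking example in [1]. The indicator basis functions of [1] must be smoothed to satisfy (5).

## V. Examples

In both examples $m=1$, $h=0$, $c=0$ and $\ell=1$. Thus $Z$ is a Wiener process and the exact gain is zero. The gain used has $|\mathsf K|=\epsilon\le1$, so $\varepsilon_t\le\epsilon$.

### A. Example 1: The error accumulates over time

Let $T=d$ be an integer and $X_0\sim\mathcal N(0,I/2)$. Let $a_k=-x_k$ for $t<k$ and $a_k=x_k$ for $t\ge k$. On $[k-1,k)$, let $\mathsf K$ be $\epsilon$ times the $k$th coordinate vector. Then $p_T^*=\mathcal N(0,\Sigma)$ and $p_T=\mathcal N(\bar x,\Sigma)$, where $\Sigma$ is diagonal and
$$
\Sigma_{kk}=e^{2(T-k)}-\tfrac12,\qquad\bar x_k=\epsilon\,e^{T-k}\int_{k-1}^ke^{s-k}\,dZ_s.
$$
Hence $r=|\Sigma^{-1/2}\bar x|$ satisfies $r^2\ge\frac12(1-e^{-2})\epsilon^2\chi^2_T$, with $\chi_T^2$ a chi-square variable with $T$ degrees of freedom.

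Test with $\frac12\tanh(u\cdot\Sigma^{-1/2}x)$, where $u=\Sigma^{-1/2}\bar x/r$. This shows that $d_{BL}$ is at least a constant times $\min(1,r)$. Therefore
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\ge c_0\min(1,\epsilon^2T)
$$
for a universal $c_0>0$. For every integer horizon, Theorem 1 is attained up to a constant in the range $\epsilon^2T\le1$.

### B. Example 2: The derivative of the gain matters

Let $d=2$, $a=0$, $X_0=0$, $T=1$, and $\mathsf K=\epsilon(\cos\theta,\sin\theta)^T$ with $\theta=x_1/\epsilon^2$. Then (5) holds with $\kappa^2=\epsilon^2+\epsilon^{-2}$, and $\Omega_2=(1+\cos2\theta)/4$.

Itô's formula for $\epsilon^4\cos2\theta$ along $\bar X$ shows that $\int_0^1\cos2\theta\,dt\to0$ in $L^2$ as $\epsilon\to0$. So the second coordinate of $\bar X_1-\bar B_1$ tends to $1/4$ in $L^2$. Testing with $\tanh x_2$ shows that the filter error stays bounded away from zero, although $\varepsilon_t\le\epsilon$. The factor $1+\kappa^2$ therefore cannot be replaced by $o(\kappa^2)$.

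## Appendix

The proofs draw on several known ideas. Paying for a displacement by a change of measure is the method of [14], [15]. The regularization in Lemma 1 is of Lasry–Lions type [16], written with a transport cost that involves a variance, as in [17]. Mollifying a supersolution of a convex equation follows [18]. The union bound in Appendix E is the description-length argument of adaptive data analysis [19].

We use the following half of the Boué–Dupuis formula [20]. If $\mathbf B$ is a Wiener process, $F$ is a bounded Borel functional and $u$ is progressive, then
$$
\mathsf E\,F\Big(\mathbf B+\int_0^\cdot u\,ds\Big)\le\log\mathsf E\,e^{F(\mathbf B)}+\tfrac12\mathsf E\int|u|^2ds. \tag{11}
$$

### A. A supersolution that controls second derivatives

Fix a grid $0=t_0<\dots<t_n=T$, and put
$$
\zeta_t=(Z_{t\wedge t_i}-Z_{t\wedge t_{i-1}})_{i=1}^n\in\mathbb R^{mn}.
$$
On the $i$th interval only the $i$th block of $\zeta$ moves. We call this block $z$ and treat the others as parameters.

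A *reference system* is a diffusion
$$
dY=\beta(Y)\,dt+dB+\Gamma(Y)\,dW,\qquad dZ=\eta(Y)\,dt+dW, \tag{12}
$$
whose coefficients on the $i$th interval are continuous functions of the state and of the first $i-1$ blocks. With $g=(\beta,\eta)$, we require
$$
|g(x)-g(y)|\le L|x-y|,\qquad|\Gamma(x)-\Gamma(y)|^2\le L|x-y|^2,\qquad\|\Gamma\|\le k,
$$
for constants $L\ge1$ and $k\ge0$. Let $\mathcal R$ be its space-time generator, and set
$$
\gamma=8L(1+k)^2,\qquad\mathcal D(w)=|w_x|^2+|w_z|^2+|w_{xx}|^2+|w_{xz}+w_{xx}\Gamma|^2.
$$

**Lemma 1.** Let $G(x,\zeta)$ be bounded and continuous, and suppose $\lambda(\zeta)=\operatorname{Lip}G(\cdot,\zeta)$ is bounded. There is a bounded continuous function $U(t,x,\zeta)$ with
$$
U(0,x,0)\le\log\mathsf E\big[e^{G(Y_T,\zeta_T)}\mid Y_0=x\big],\qquad U(T,\cdot)\ge G-\tfrac12\lambda^2. \tag{13}
$$
Its mollification $w$ in $(t,x,z)$ at radius $\rho$ satisfies, for $t_{i-1}+\rho<t<t_i-\rho$,
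$$
\mathcal Rw+\frac{\mathcal D(w)}{40\gamma}\le16\gamma L^2\rho^2. \tag{14}
$$

*Proof.* **Step 1: Construction.** Let
$$
V(t,x,\zeta)=\log\mathsf E\big[e^{G(Y_T,\zeta_T)}\mid Y_t=x,\ \zeta_t=\zeta\big].
$$
This function is bounded. It is continuous because solutions of (12) depend continuously on their initial data and parameters.

Let $D$ range over the random vectors in $\mathbb R^d$ with finitely many values $D_j$, and write $\langle\cdot\rangle$ for the average over $D$. Define
$$
\mathcal Q(D)=\langle|D|^2\rangle+|\langle D\rangle|^2,\qquad U(t,x,\zeta)=\inf_D\big\{\langle V(t,x+D,\zeta)\rangle+\gamma\mathcal Q(D)\big\}.
$$
Then $\inf V\le U\le V$, and only those $D$ with $\gamma\mathcal Q(D)\le\operatorname{osc}V$ matter. These form a tight family, so the functions under the infimum are locally equicontinuous and $U$ is continuous. At time $T$,
$$
U\ge G+\inf_D\langle\gamma|D|^2-\lambda|D|\rangle\ge G-\lambda^2/(4\gamma).
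$$
This proves (13).

**Step 2: Semiconvexity.** Let $\nu$ be the law of $x+D$ and $\bar y$ its mean. Expanding $\mathcal Q$ gives
$$
U+2\gamma|x|^2=\inf_\nu\big\{\nu(V+\gamma|y|^2)+\gamma|\bar y-2x|^2\big\}.
$$
The expression in braces is jointly convex in $(\nu,x)$, and the finitely supported laws form a convex set. Its infimum is therefore convex in $x$, and
$$
w_{xx}\succeq-4\gamma I. \tag{15}
$$

**Step 3: Comparison with an arbitrary diffusion.** Fix $b=(b_1,b_2)\in\mathbb R^{d+m}$, $\sigma\in\mathbb R^{d\times d}$ and $e\in\mathbb R^{d\times m}$. For $t$ and $t+s$ in the same grid interval, put
$$
x'=x+b_1s+\sigma B_s+eW_s,\qquad z'=z+b_2s+W_s.
$$
We claim that, as $s\downarrow0$,
$$
\mathsf E\,U(t+s,x',z')-U(t,x,z)\le4\gamma s\big(|b-g(x)|^2+|\sigma-I|^2+|e-\Gamma(x)|^2\big)+O(s^{3/2}), \tag{16}
$$
locally uniformly in $(t,x,z)$.

Fix $D$ with $\gamma\mathcal Q(D)\le\operatorname{osc}V$. For each value $D_j$, solve
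$$
dY^j_r=(b_1-3LD_j)\,dr+dB_r+\Gamma(Y^j_r)\,dW_r,\qquad Y^j_0=x+D_j.
$$
Since $\Gamma$ is bounded, $\mathsf E|Y^j_r-Y^j_0|^2=O(r)(1+|D_j|^2)$.

The pair $(Y^j_r,\,z+b_2r+W_r)$ solves (12) with the drifts
$$
u_2=b_2-\eta(Y^j),\qquad u_1=b_1-3LD_j-\beta(Y^j)-\Gamma(Y^j)u_2
$$
added to $W$ and $B$, respectively. They satisfy
$$
|(u_1,u_2)|\le(1+k)\big(|b-g(x)|+4L|D_j|+L|Y^j_r-Y^j_0|\big).
$$
Apply (11) to $V(t+s,\cdot)$ composed with the solution map of (12), use the Markov property, and average over $j$. This gives
$$
\begin{aligned}
\mathsf E\langle V(t+s,Y^j_s,z')\rangle\le{}&\langle V(t,x+D,z)\rangle\\
&+s(1+k)^2\big(|b-g(x)|^2+16L^2\langle|D|^2\rangle\big)+O(s^{3/2}).
\end{aligned} \tag{17}
$$

Next let $D'$ take the values $D'_j=Y^j_s-x'$, with the same weights as $D$. Then $D_j'=(1-3Ls)D_j+\xi_j$, where
$$
\xi_j=(I-\sigma)B_s+\int_0^s(\Gamma(Y^j_r)-e)\,dW_r.
$$
Each $\xi_j$ has mean zero, and
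$$
\langle\mathsf E|\xi_j|^2\rangle\le s\big(|\sigma-I|^2+2|e-\Gamma(x)|^2+2L\langle|D|^2\rangle\big)+O(s^{3/2}).
$$
The functional $\mathcal Q$ is a quadratic form with $\langle|D|^2\rangle\le\mathcal Q(D)\le2\langle|D|^2\rangle$. The cross terms vanish in expectation, so
$$
\mathsf E\,\mathcal Q(D')\le\mathcal Q(D)+s\big(-2L\langle|D|^2\rangle+2|\sigma-I|^2+4|e-\Gamma(x)|^2\big)+O(s^{3/2}). \tag{18}
$$

For each realization of the noise, $D'$ is a competitor in the definition of $U(t+s,x',z')$. Add $\gamma$ times (18) to (17). The terms in $\langle|D|^2\rangle$ cancel by the choice of $\gamma$. The remainders are uniform over the $D$ considered, so taking the infimum proves (16).

**Step 4: Conclusion.** Mollify (16), divide by $s$, and let $s\downarrow0$. The Lipschitz bounds on $g$ and $\Gamma$ give
$$
\begin{aligned}
&w_t+b\cdot(w_x,w_z)+\tfrac12(\sigma\sigma^T+ee^T):w_{xx}+e:w_{xz}+\tfrac12\Delta_zw\\
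&\qquad\le8\gamma\big(|b-g(x)|^2+|\sigma-I|^2+|e-\Gamma(x)|^2\big)+16\gamma L^2\rho^2.
\end{aligned}
$$
This holds at every point and for every $(b,\sigma,e)$. Write $b=g(x)+b'$, $\sigma=I+\sigma'$ with $\sigma'$ symmetric, and $e=\Gamma(x)+e'$. By (15),
$$
\tfrac12(\sigma'^2+e'e'^T):w_{xx}\ge-2\gamma(|\sigma'|^2+|e'|^2).
$$
Hence
$$
\begin{aligned}
&\mathcal Rw+b'\cdot(w_x,w_z)+\sigma':w_{xx}+e':(w_{xz}+w_{xx}\Gamma)\\
&\qquad\le10\gamma\big(|b'|^2+|\sigma'|^2+|e'|^2\big)+16\gamma L^2\rho^2.
\end{aligned}
$$
Optimizing over $(b',\sigma',e')$ gives (14). ∎

**Lemma 2.** Let $w$ be as in Lemma 1. Let $\mathsf K$ satisfy (5) with constant $\kappa$, and suppose $\Gamma=0$ or $\Gamma=\mathsf K$. For fixed $(t,\zeta)$ as in (14), and every $\mu$ with finite second moment,
$$
\mu(\mathcal Rw)+|\mu(\mathcal Bw-\mathcal Aw)|\le10\gamma(1+\kappa^2)\,\varepsilon(\mu;\mathsf K,c)^2+16\gamma L^2\rho^2.
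$$

*Proof.* The function $\psi$ of Proposition 1 belongs to $C_b^1$. For either choice of $\Gamma$,
$$
w_{xz}+\tfrac12w_{xx}\mathsf K=(w_{xz}+w_{xx}\Gamma)\pm\tfrac12w_{xx}\mathsf K.
$$
So (5) and (10) give
$$
(|\psi|^2+|\nabla\psi|^2)^{1/2}\le\big(|w_z|^2+|w_{xz}+w_{xx}\Gamma|^2\big)^{1/2}+\tfrac\kappa2|w_x|+\tfrac\kappa2|w_{xx}|.
$$
Thus $|\psi|^2+|\nabla\psi|^2\le(1+\kappa^2)\mathcal D(w)$. By (6) and (9),
$$
|\mu(\mathcal Bw-\mathcal Aw)|\le\varepsilon\sqrt{(1+\kappa^2)\,\mu(\mathcal D(w))}\le\frac{\mu(\mathcal D(w))}{40\gamma}+10\gamma(1+\kappa^2)\varepsilon^2.
$$
Add the integral of (14) against $\mu$. ∎

### B. From joint laws to conditional laws

**Lemma 3.** Let $P_1(dZ)\mu_Z(dx)$ and $P_2(dZ)\nu_Z(dx)$ be two laws of an observation path and a state, with expectations $\mathsf E_1$ and $\mathsf E_2$. Suppose every grid has a refinement on which
$$
\mathsf E_1\big[G-\tfrac12\lambda^2\big]\le\log\mathsf E_2\,e^G+q \tag{19}
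$$
for all $G=G(x,\zeta_T)$ as in Lemma 1. Then
$$
\mathrm{KL}(P_1\|P_2)\le q,\qquad\mathsf E_1d_{BL}(\mu_Z,\nu_Z)^2\le4q,\qquad\mathsf E_2d_{BL}(\mu_Z,\nu_Z)^2\le16q.
$$

*Proof.* First, (19) extends to finite sums $G=\sum_j\alpha_j(Z)f_j(x)$, with $\alpha_j$ bounded Borel and $f_j$ bounded Lipschitz. To see this, approximate each $\alpha_j$ in $L^1(P_1+P_2)$ by uniformly bounded continuous functions of finitely many values of $Z$. Both $G$ and $\lambda$ depend continuously on $(\alpha_j)$, so (19) passes to the limit. Taking $G$ independent of $x$ gives the entropy bound, by the Donsker–Varadhan formula.

The supremum defining $d_{BL}$ can be taken over a countable family $f_1=0,f_2,\dots$. Let $F_Z$ maximize $\mu_Z(f)-\nu_Z(f)$ among the first $j$ of these, and let $r(Z)\ge0$ be the maximum. Choose
$$
G=\tfrac r2\big(F_Z-\nu_Z(F_Z)\big)-\tfrac{r^2}{8}.
$$
Then $\lambda\le r/2$, and Hoeffding's lemma gives $\nu_Z(e^G)\le1$. So (19) yields $\mathsf E_1r^2/4\le q$. Letting $j\to\infty$ proves the second bound.

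For the third, use
$$
dP_2\le2\,dP_1+2\big(\sqrt{dP_1}-\sqrt{dP_2}\big)^2,\qquad\int\big(\sqrt{dP_1}-\sqrt{dP_2}\big)^2\le\mathrm{KL}(P_1\|P_2),
$$
together with $d_{BL}^2\le4$. ∎

### C. Proof of Theorem 1

We first work with the observations predicted by the filter. A stopping argument then transfers the estimate to the true observations.

**Step 1: An auxiliary law.** Put
$$
\mathcal E_t=80\,\ell\int_0^t(1+\kappa_s^2)\,\varepsilon_s^2\,ds.
$$
By admissibility this process is finite and continuous. For $R>0$, let $\tau$ be the first time that $\mathcal E_t$ reaches $1$ or the running integral in Definition 1(iii) reaches $R$, and let $\tau=T$ if neither happens.

Let $\tilde X=\bar X$ up to $\tau$, and continue it by $d\tilde X=a(\tilde X)\,dt+d\bar B$. Set $\tilde c_t=c_t$ for $t\le\tau$, and $\tilde c_t=h(\tilde X_t)$ afterwards.

Let $P_0$ be the law under which $Z$ is a Wiener process independent of $(\bar X_0,\bar B)$. It is equivalent to the true law of these variables on $[0,T]$. Define
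$$
\frac{dQ}{dP_0}=\exp\Big(\int_0^T\tilde c\cdot dZ-\tfrac12\int_0^T|\tilde c|^2dt\Big).
$$
This density has mean one. Up to $\tau$, Novikov's condition applies. Given $(\bar X_0,\bar B)$ and $\mathcal Z_\tau$, the later path of $\tilde c$ is fixed, so the remaining factor has conditional mean one.

By Girsanov's theorem, under $Q$ the process $(\tilde X,Z)$ has generator $\mathcal B$ before $\tau$ and $\mathcal A$ after $\tau$. On the event $\{t\le\tau\}\in\mathcal Z_t$, the density up to time $t$ depends only on $Z$. On this event, the $Q$-conditional law of $\tilde X_t$ given $\mathcal Z_t$ is therefore still $p_t$.

**Step 2: The inequality (19).** Take the model (1) as the reference system, with any switching times added to the grid. Then $\Gamma=0$, $\mathcal R=\mathcal A$ and $\gamma=8\ell$.

Apply Itô's formula to $w(t,\tilde X_t,\zeta_t)$ on $[s,s']\subset(t_{i-1}+\rho,t_i-\rho)$. The derivatives of $w$ are bounded. By the definition of $\tau$, the stochastic integrals are martingales and the drift before $\tau$ is integrable.

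Before $\tau$, the conditional mean of the drift is $p_t(\mathcal Bw)$. By Lemma 2, it is at most $80\ell(1+\kappa_t^2)\varepsilon_t^2+16\gamma\ell^2\rho^2$. After $\tau$, the drift is $\mathcal Aw\le16\gamma\ell^2\rho^2$.

Take expectations and let $\rho\to0$. Then let $s\downarrow t_{i-1}$ and $s'\uparrow t_i$, and sum over $i$. Since $U$ is bounded and continuous,
$$
\mathsf E_QU(T,\tilde X_T,\zeta_T)\le\mathsf E\,U(0,X_0,0)+q,\qquad q:=\mathsf E_Q\,\mathcal E_\tau.
$$
By (13) and Jensen's inequality, (19) holds. The first law is that of $(Z,\tilde X_T)$ under $Q$, and the second is the true law of $(Z,X_T)$.

**Step 3: Return to the true law.** The variable $\mathcal E_\tau$ is a function of $Z$ with values in $[0,1]$. The entropy bound in Lemma 3, together with $e^{2u}\le1+7u$ on $[0,1]$, gives
$$
2q=\mathsf E_Q[2\mathcal E_\tau]\le q+\log\mathsf E\,e^{2\mathcal E_\tau}\le q+7\,\mathsf E\,\mathcal E_T.
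$$
So $q\le7\,\mathsf E\,\mathcal E_T$. On $\{\tau=T\}$, the two conditional laws in Lemma 3 are $p_T$ and $p_T^*$. Hence
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le16q+4\,\mathsf P(\tau<T).
$$
By admissibility, $\limsup_{R\to\infty}\mathsf P(\tau<T)\le\mathsf P(\mathcal E_T\ge1)\le\mathsf E\,\mathcal E_T$. The error is thus at most $116\,\mathsf E\,\mathcal E_T$, and $116\cdot80<10^4$. ∎

### D. Proof of Theorem 2

Exchange the roles of the two generators. On any refinement of the sampling grid, take the reference system
$$
\beta=a_{\mathsf K},\qquad\Gamma=\mathsf K,\qquad\eta=c,
$$
started from the prior. Then $\mathcal R=\mathcal B$ and $\gamma=8L(1+\kappa)^2$. In this system $Z$ is independent of $(Y_0,B)$, and $Y$ is the unique strong solution of (2). So the law of $Y_T$ given $Z$ is $p_T$.

Apply Itô's formula to $w(t,X_t,\zeta_t)$ under the true model. The conditional mean of the drift is
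$$
p_t^*(\mathcal Aw)\le p_t^*(\mathcal Bw)+|p_t^*(\mathcal Bw-\mathcal Aw)|,
$$
which Lemma 2 bounds. Passing to the limit as in Step 2 above gives (19), now with the true law first and
$$
q=10\gamma(1+\kappa^2)\,\mathsf E\int_0^T\varepsilon(p_t^*;\mathsf K(\cdot,t),c_t)^2\,dt.
$$
Lemma 3 bounds the error by $4q$. Finally, $(1+\kappa)^2\le2(1+\kappa^2)$. ∎

### E. Proof of Theorem 3

Throughout, $C$ denotes universal constants. Condition on the initial states and noises of the $N$ particles. The gain is then an admissible function of $Z$. Applying Theorem 1 and averaging gives
$$
\mathsf E\,d_{BL}(p_T,p_T^*)^2\le C\ell(1+\kappa^2)\,\mathsf E\int_0^T\varepsilon_t^2\,dt. \tag{20}
$$

**Step 1: Reduction to finitely many averages.** For $\phi\in\mathcal F$, let
$$
F_\phi=\big(\tfrac12|\nabla\phi|^2-h\cdot\phi,\ Mh,\ M\phi\big),\qquad\Lambda(\mu,\nu)=\max_{\phi\in\mathcal F}|\mu(F_\phi)-\nu(F_\phi)|.
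$$
By A2, $|F_\phi|\le3M^2$ and $\operatorname{Lip}F_\phi\le4M^2$. Also
$$
|J(\phi;\mu)-J(\phi;\nu)|\le\sqrt3\,\Lambda(\mu,\nu).
$$

Let $t\in[t_k,t_{k+1})$ with $\delta_t<\infty$, and write $\Lambda_t=\Lambda(p_t,p^{(N)}_{t_k})$. By (7),
$$
p_t(|\nabla\phi-\mathsf K^*[p_t]|^2)=2J(\phi;p_t)+p_t(|\mathsf K^*[p_t]|^2).
$$
The choices of $\phi_k$ and $c_k$ therefore give
$$
p_t(|\nabla\phi_k-\mathsf K^*[p_t]|^2)\le\delta_t^2+4\sqrt3\,\Lambda_t,
$$
$$
|c_k-p_t(h)|^2\le2M|c_k-p_t(h)|\le2M/N+2\Lambda_t.
$$
By (8),
$$
\varepsilon_t^2\le\delta_t^2+9\Lambda(p_t,p_{t_k})+9\Lambda(p_{t_k},p^{(N)}_{t_k})+2M/N. \tag{21}
$$

**Step 2: Holding the gain fixed.** Under the true model, the drift of $\bar X$ is bounded by $4M^2$. Its quadratic variation grows at rate at most $d+M^2\le2M^2$. Since $N\ge TS$ implies $T/n\le1$,
$$
\mathsf E\,\Lambda(p_t,p_{t_k})\le4M^2\,\mathsf E|\bar X_t-\bar X_{t_k}|\le CM^4\sqrt{T/n}. \tag{22}
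$$

**Step 3: Reusing the particles.** For each deterministic sequence $\mathbf s\in(\mathcal F\times\mathcal C)^n$, run the particles with the gains $\mathbf s$, keeping their initial states and noises. Given $Z$, they are independent with a common law $p_t^{\mathbf s}$. On the event that the algorithm selects $\mathbf s$, they coincide with the actual particles, and $p_t=p_t^{\mathbf s}$.

Fix $\mathbf s$, $\phi$ and $k$, and condition on $Z$. Consider the distance between the empirical mean of $F_\phi$ and $p^{\mathbf s}_{t_k}(F_\phi)$. Its expectation is at most $3M^2/\sqrt N$. By the bounded differences inequality, it is sub-Gaussian about its expectation, with variance parameter $9M^4/N$. There are at most $e^{(n+1)S}$ pairs $(\mathbf s,\phi)$. Taking the maximum over them gives
$$
\mathsf E\,\Lambda(p_{t_k},p^{(N)}_{t_k})\le CM^2\sqrt{nS/N}. \tag{23}
$$
The same argument for $f$ at time $T$ gives
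$$
\mathsf E|p_T^{(N)}(f)-p_T(f)|^2\le CnS/N. \tag{24}
$$

By the choice of $n$, each right-hand side in (22)–(24) is at most $CM^3(TS/N)^{1/4}$, and so is $M/N$. Insert (21)–(23) in (20), and combine the result with (24). ∎
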